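# An Almost-Linear Time Method for Linear Complementarity Problems over Products of Small Symmetric Cones with Laplacian Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a strongly monotone linear complementarity problem over a product of $n$ copies of a symmetric cone of dimension $d$. The transformation is a weighted graph Laplacian with $m$ edges, acting across the blocks, plus self-adjoint monotone terms acting inside them. When $d=n^{o(1)}$ and the data and the condition number are polynomially bounded, a randomized method finds the solution to accuracy $\varepsilon$ in $m^{1+o(1)}\log(2/\varepsilon)$ real operations. The same bound, counting evaluations of block derivatives as operations, holds for the power penalty equation with any $k\ge1$. Both results follow from a theorem on minimizing a Laplacian energy over a product of convex sets with self-concordant barriers.

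**Key words:** *symmetric cone, linear complementarity problem, power penalty equation, Z-transformation, almost-linear time algorithm*

**Mathematics Subject Classification:** *65K10, 68W20, 90C33, 90C51*

## 1 Introduction

This paper concerns the cost of solving linear complementarity problems over symmetric cones (SCLCP, see Section 2). The problems we treat are the conic counterparts of linear complementarity problems with a symmetric M-matrix. Each vertex of a graph carries a variable in a small cone, such as a second-order or semidefinite cone, and a Laplacian couples neighbouring variables. Finite difference discretizations of vector-valued and matrix-valued obstacle problems have this form.

Wang and Yang [22] analysed the power penalty method for positive definite M-matrices. Zhai, Li, Meng, Kong and Tao [23] extended the error bound $O(\mu^{-k})$ to strongly monotone Z-transformations on simple Euclidean Jordan algebras. They left open how to solve the penalized equation, which is not Lipschitz for $k>1$. Smoothing methods have since been studied for penalized second-order cone problems [18] and for symmetric cone programming [7].

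On the nonnegative orthant, M-matrix structure makes the problem fast to solve. Chen, Peng and Wang [5] gave a nearly linear time algorithm for Laplacians, and Vladu [21] showed that $\tilde O(n^{1/3})$ interior point iterations suffice for symmetric M-matrices. These arguments use univariate convex functions or the coordinatewise order. For non-polyhedral blocks on a general graph, the best high-accuracy bound we know of is $\tilde O(m\sqrt n)$. It combines a standard interior point method with the linear solver of [13]. First-order methods depend polynomially on the condition number. The almost-linear algorithm of [6] for vector-valued flows concerns norm objectives and has no constraints of our type.

Does the computational advantage of M-matrices survive on symmetric cones? We show that it does for Laplacian coupling of small blocks. Suppose the problem is strongly monotone and $\Theta$ bounds the data and the reciprocal of the monotonicity constant. Then the SCLCP, and the penalized equation for every $k\ge1$, can be solved with high probability in

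$$m\cdot\exp\!\big(O(\sqrt{\log n\,\log 2d}\,)\big)\cdot\big(d\log (n\Theta)\big)^{O(1)}\cdot\log(2/\varepsilon)$$

operations (Theorem 3.10). We work in real arithmetic. For the penalized equation, evaluating the derivatives of the penalty on one block also counts as an operation. The result extends to any transformation, self-adjoint or not, that is comparable to such a Laplacian one (Corollary 3.11). It does not cover all Z-transformations.

The method takes many cheap steps, each measured in a sum of norms. This idea comes from the minimum cost flow algorithm of [4], and its combination with a hierarchy of cuts comes from [3]. In those scalar algorithms a good step can be found on one cycle or one cut. With cone-valued variables this fails (Remark 3.12). Our contribution is a family of steps that adapts to the local geometry of the cones, is provably rich enough, and can be maintained cheaply. Its construction uses a variant of Lewis weights [14]. Lazy updating along a tree is also used in [8] for programs of small treewidth; our graph is arbitrary.

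## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

We follow [9]. Let $W$ be a Euclidean Jordan algebra of dimension $d$ and rank $r$, with identity $e$, trace inner product and cone of squares $K_W$. We write $a\le b$ when $b-a\in K_W$, and $P(a)$ for the quadratic representation of $a$. Every $x$ decomposes as $x=x^+-x^-$ with $x^\pm\ge0$ and $\langle x^+,x^-\rangle=0$. Powers are defined through the spectral decomposition.

If $g:\mathbb R\to\mathbb R$ is convex and differentiable, then $\operatorname{tr}g(x)$ is convex with gradient $g'(x)$; see [2]. The function $-\log\det x$ is an $r$-self-concordant barrier for $K_W$. Its gradient $-x^{-1}$ and Hessian $P(x)^{-1}$ cost $d^{O(1)}$ arithmetic operations.

### 2.2 The complementarity problem and its penalized equation

Put $\mathcal V=W^n$ and $K=K_W^n$. Given a linear $\mathcal M:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, the SCLCP asks for $x$ with

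$$x\in K,\qquad \mathcal M(x)+q\in K,\qquad \langle x,\mathcal M(x)+q\rangle=0. \tag{2.1}$$

The penalized equation of [23] is

$$\mathcal M(x)-\mu\,(x^-)^{1/k}=-q. \tag{2.2}$$

Let $G$ be a connected graph on $N=\{1,\dots,n\}$, $n\ge2$, with $m$ edges and weights $w_{ij}>0$. Each edge is given an orientation and appears once in a sum over $ij$. We say that $\mathcal M$ has *Laplacian coupling* if it is self-adjoint and

$$\langle x,\mathcal M(x)\rangle=\sum_{ij}w_{ij}\|x_i-x_j\|^2+\sum_i\langle x_i,D_i(x_i)\rangle, \tag{2.3}$$

where each $D_i:W\to W$ is self-adjoint and positive semidefinite.

### 2.3 A block optimization problem

Both (2.1) and (2.2) will be reduced to

$$F^*=\inf_{z_i\in C_i}F(z),\qquad F(z)=\frac12\sum_{ij}w_{ij}\|\Pi(z_i-z_j)\|^2+\sum_i f_i(z_i). \tag{2.4}$$

Here $\Pi:\mathbb R^d\to\mathbb R^{d'}$ is linear, $1\le d'\le d$, and $C_i\subseteq\mathbb R^d$ is closed and convex with nonempty interior. We assume:

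- **(A1)** $C_i$ has a $\nu_i$-self-concordant barrier $\phi_i$ with positive definite Hessian. Put $\nu=\sum_i\nu_i$.
- **(A2)** $f_i$ is convex and continuous on $C_i$, and $tf_i+\phi_i$ is self-concordant for every $t>0$.
- **(A3)** $\Phi_t(z)=tF(z)+\sum_i\phi_i(z_i)$ attains its minimum for every $t>0$.

Condition (A2) holds for every convex quadratic $f_i$. An *operation* is an arithmetic operation, comparison or square root of real numbers, or one evaluation of the gradient and Hessian of some $f_i$ or $\phi_i$.

We use standard facts from [16, Ch. 4]. Let $\psi$ be self-concordant, with local norms $\|h\|_z=\langle h,\nabla^2\psi(z)h\rangle^{1/2}$, and let $s=\|z'-z\|_z$. If $s<1$, then $z'$ is in the domain and

$$\|h\|_z\le\frac{\|h\|_{z'}}{1-s},\qquad |\langle\nabla\psi(z')-\nabla\psi(z),h\rangle|\le\frac{s}{1-s}\|h\|_z. \tag{2.5}$$

For all $z,z'$ in the domain,

$$\psi(z')\ge\psi(z)+\langle\nabla\psi(z),z'-z\rangle+s-\log(1+s). \tag{2.6}$$

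Also $\langle\nabla\phi_i(z),z'-z\rangle\le\nu_i$ for $z'\in C_i$. By convexity of $F$, the minimizer $z(t)$ of $\Phi_t$ therefore satisfies

$$F(z(t))\le F^*+\nu/t. \tag{2.7}$$

### 2.4 Hierarchies of cuts

For edge capacities $c_{ij}$ and $S\subseteq N$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $c(S)$ be their total capacity. The next theorem is due to Räcke, Shah and Täubig [20] and Peng [19]; see also Li, Rao and Wang [15].

**Theorem 2.1.** *Let $G$ have integer capacities in $[1,U]$. A randomized algorithm computes, in time $m\log^{O(1)}(2nU)$, a laminar family of subsets of $N$ of height $\log^{O(1)}(2nU)$. With high probability it has the following property for some known $\alpha=\log^{O(1)}(2nU)$. If $b\in\mathbb R^N$ has sum zero and $|\sum_{i\in S}b_i|\le c(S)$ for every member $S$, then some flow with net outflows $b$ uses at most $\alpha c_{ij}$ on each edge.*

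Let $U=\max w_{ij}/\min w_{ij}$. We apply the theorem once, to the capacities $\sqrt{w_{ij}/\min w}$ rounded up. After doubling $\alpha$, the property holds for every multiple of the capacities $\sqrt{w_{ij}}$.

Adding sets to the family preserves the property. We add $N$, the singletons, and unions of siblings in a balanced way. This gives a binary tree $T$ with root $N$, leaves $\{i\}$ and height $H=\log^{O(1)}(2nU)$. Its construction is the only random step, and we assume from now on that it succeeded.

## 3 Main Results

**Example 3.1.** Let $\mathcal M$ have Laplacian coupling. If $x,y\in K$ are orthogonal, then

$$\langle\mathcal M(x),y\rangle=\sum_i\langle D_i(x_i),y_i\rangle-\sum_{ij}w_{ij}\big(\langle x_i,y_j\rangle+\langle x_j,y_i\rangle\big).$$

So $\mathcal M$ is a Z-transformation in the sense of [11] whenever the $D_i$ are. For instance, take $W=\mathcal S^r$ and $D_i(X)=A_iX+XA_i$ with $A_i$ symmetric positive definite. Then $\mathcal M$ is a strongly monotone Z-transformation. Our results do not need the $D_i$ to have the Z-property.

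The first lemma says that a sum of norms can be minimized over some of its variables by a *linear* rule. The loss depends only on the number of variables that remain.

**Lemma 3.2.** *Let $X,Y$ be Euclidean spaces with $1\le\dim X\le d$. Let $G_1,\dots,G_J$ be linear maps such that $\Omega(\xi,y)=\sum_j\|G_j(\xi,y)\|$ is a norm on $X\times Y$. Put $\Gamma=2\sqrt d$. From the matrices $G_j^TG_j$, one can compute in $(Jd(1+\dim Y))^{O(1)}$ operations a linear map $A:X\to Y$ and a Euclidean norm $|\cdot|$ on $X$ with*

$$\Omega(\xi,A\xi)\le|\xi|\le\Gamma\,\Omega(\xi,y)\qquad\text{for all }\xi,y. \tag{3.1}$$

*Proof.* For weights $\lambda_j>0$ with sum $\Lambda$, let $A\xi$ minimize $\sum_j\|G_j(\xi,y)\|^2/\lambda_j$ over $y$. Put

$$R_j\xi=G_j(\xi,A\xi),\qquad Q=\sum_jR_j^TR_j/\lambda_j,\qquad s_j=\operatorname{tr}(Q^{-1}R_j^TR_j)/\lambda_j .$$

By the Cauchy–Schwarz inequality,

$$\Omega(\xi,A\xi)^2\le\Lambda\langle\xi,Q\xi\rangle. \tag{3.2}$$

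Start with all $\lambda_j=1$, and call the initial matrix $Q_0$. While some $j$ has $s_j>4d\lambda_j/\Lambda$, double that $\lambda_j$.

Using the old minimizer as a competitor shows that the new matrix is at most $Q-R_j^TR_j/(2\lambda_j)$. So $\log\det Q$ falls by at least $s_j/2>2d\lambda_j/\Lambda$. Meanwhile $\log\Lambda$ rises by some $\delta\le\lambda_j/\Lambda$. Hence $\log\det(\Lambda Q)$ falls by at least $d\delta$.

Initially $\Lambda Q=JQ_0$. At all times $\Lambda Q\succeq Q_0$, by (3.2) and the inequality $\Omega(\xi,y)^2\ge\langle\xi,Q_0\xi\rangle$. The total rise of $\log\Lambda$ is therefore at most $\log J$. Thus $\Lambda\le J^2$, and there are at most $2J\log_2J$ doublings.

At the end put $|\xi|^2=\Lambda\langle\xi,Q\xi\rangle$. The first inequality in (3.1) is (3.2). The stopping rule gives

$$\|R_j\xi\|^2\le\lambda_js_j\langle\xi,Q\xi\rangle\le4d\lambda_j^2|\xi|^2/\Lambda^2 .$$

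The normal equations for $A$ then give, for every $y$,

$$|\xi|^2=\Lambda\sum_j\lambda_j^{-1}\langle R_j\xi,G_j(\xi,y)\rangle\le2\sqrt d\,|\xi|\,\Omega(\xi,y).\qquad\square$$

Until Theorem 3.8 we fix $t>0$ and write

$$\Phi=\Phi_t,\qquad \psi_i=tf_i+\phi_i,\qquad c_{ij}=\sqrt{tw_{ij}}.$$

The algorithm keeps an interior *reference point* $\bar z_i$ for each vertex and a *reference difference* $\bar y_{ij}\in\mathbb R^{d'}$ for each edge. Let $\|\cdot\|_i$ be the local norm of $\psi_i$ at $\bar z_i$. For $h\in(\mathbb R^d)^n$ define an approximate gradient $g$ and a norm $\mathcal G$ by

$$\langle g,h\rangle=\sum_{ij}c_{ij}^2\langle\bar y_{ij},\Pi(h_i-h_j)\rangle+\sum_i\langle\nabla\psi_i(\bar z_i),h_i\rangle,$$

$$\mathcal G(h)=\sum_{ij}c_{ij}\|\Pi(h_i-h_j)\|+\sum_i\|h_i\|_i .$$

A *tree function* $h$ assigns a vector $h_i\in\mathbb R^d$ to each leaf and a vector $h_S\in\mathbb R^{d'}$ to each inner node of $T$. The expressions $\langle g,h\rangle$ and $\mathcal G(h)$ refer to its leaf values. For a node $S$ with parent $S'$, the *jump* $\delta_Sh$ is $h_S-h_{S'}$ if $S$ is inner, and $\Pi h_i-h_{S'}$ if $S=\{i\}$. For a node $P$ put

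$$\mathcal T_P(h)=\sum_{S\subsetneq P}c(S)\|\delta_Sh\|+\sum_{i\in P}\|h_i\|_i,\qquad \mathcal T=\mathcal T_N .$$

For $ij\in\partial S$, let $\epsilon_{S,ij}=1$ if $i\in S$ and $\epsilon_{S,ij}=-1$ otherwise. Telescoping along the tree gives

$$\Pi(h_i-h_j)=\sum_{S:\,ij\in\partial S}\epsilon_{S,ij}\,\delta_Sh. \tag{3.3}$$

**Lemma 3.3.** *Every tree function satisfies $\mathcal G(h)\le\mathcal T(h)$. Every $h\in(\mathbb R^d)^n$ extends to a tree function with $\mathcal T(h)\le\alpha\sqrt d\,\mathcal G(h)$.*

*Proof.* For the first claim, take norms in (3.3), multiply by $c_{ij}$ and sum.

For the second, let $y_i$ be one coordinate of $\Pi h_i$. By linear programming duality, the minimum of $\sum_Sc(S)|y_S-y_{S'}|$ over the values at inner nodes equals

$$\max\Big\{\sum_ib_iy_i:\ \sum_ib_i=0,\ \ \Big|\sum_{i\in S}b_i\Big|\le c(S)\text{ for all }S\Big\}.$$

Routing $b$ by Theorem 2.1 bounds this by $\alpha\sum_{ij}c_{ij}|y_i-y_j|$. Sum over the coordinates and use $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$. $\square$

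Applying Lemma 3.2 at every level of $T$ would lose a factor $\Gamma^H$. We therefore apply it to many levels at once. Put

$$B=\big\lceil\exp\sqrt{\log n\,\log2d}\,\big\rceil,\qquad J=4BH,\qquad L=\lfloor1+\log_Bn\rfloor .$$

Mark the root. For each marked inner node $P$, mark the maximal nodes $Q\subsetneq P$ with $|Q|\le\max\{1,|P|/B\}$, and call them the *marked children* of $P$. The *patch* of $P$ consists of $P$, its marked children, and the nodes in between.

All leaves are marked, and each leaf has at most $L$ marked proper ancestors. At each depth at most $B$ nodes of a patch have more than $|P|/B$ elements. So a patch has at most $2BH$ nodes besides $P$. Set $\operatorname{lev}(\{i\})=1$, and let $\operatorname{lev}(P)$ be one more than the largest level of a marked child of $P$. Thus $\operatorname{lev}(P)\le L+1$.

We now define, from the leaves upwards, a Euclidean norm $\|\cdot\|_P$ and a linear extension map $E_P$ for each marked $P\ne N$. At a leaf we take $\|\cdot\|_i$ and the identity. For a marked inner node $P$ and a function $\zeta$ on its patch, put

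$$\Omega_P(\zeta)=\sum_{S\in\operatorname{patch}(P),\ S\ne P}c(S)\|\delta_S\zeta\|+\sum_{Q\text{ marked child of }P}\|\zeta_Q\|_Q .$$

This has at most $J$ terms. It is a norm, because $G$ is connected and so $c(S)>0$ for $S\neq N$.

If $P\ne N$, apply Lemma 3.2 with $\xi=\zeta_P$. We obtain a norm $\|\cdot\|_P$ and a linear map $A_P$, which extends $\xi$ to the patch, with

$$\Omega_P(A_P\xi)\le\|\xi\|_P,\qquad \|\zeta_P\|_P\le\Gamma\,\Omega_P(\zeta)\quad\text{for all }\xi,\zeta. \tag{3.4}$$

Let $E_P\xi$ equal $A_P\xi$ on the patch, and $E_Q((A_P\xi)_Q)$ on the subtree of each marked child $Q$. By induction,

$$\mathcal T_P(E_P\xi)\le\|\xi\|_P. \tag{3.5}$$

A *move* at a marked inner node $P$ is a function $\zeta$ on its patch, required to vanish at $P$ if $P\neq N$. Extend it by $E_Q\zeta_Q$ below each marked child $Q$, and by zero elsewhere. The resulting tree function $\hat\zeta$ satisfies

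$$\mathcal G(\hat\zeta)\le\mathcal T(\hat\zeta)\le\Omega_P(\zeta). \tag{3.6}$$

The next lemma shows that moves are rich enough.

**Lemma 3.4.** *Every tree function $h$ can be written as $h=\sum_P\hat\zeta^P$, with one move $\zeta^P$ at each marked inner node and*

$$\sum_P\Omega_P(\zeta^P)\le2L\Gamma^L\,\mathcal T(h).$$

*Proof.* Write $h^P$ for the restriction of $h$ to the patch of $P$. Take $\zeta^N=h^N$, and $\zeta^P=h^P-A_Ph_P$ for $P\ne N$.

For inner $P\neq N$, the function $h-E_Ph_P$ on the subtree of $P$ is the sum of $\hat\zeta^P$ and of the functions $h-E_Qh_Q$ on the subtrees of the marked children. At a leaf, $h-E_Qh_Q$ is zero. At the root the same identity holds with $h$ in place of $h-E_Ph_P$. Induction gives $h=\sum_P\hat\zeta^P$.

By (3.4), $\Omega_P(\zeta^P)\le(1+\Gamma)\Omega_P(h^P)$. Also $\|h_Q\|_Q\le\Gamma\Omega_Q(h^Q)$ for inner $Q$, so induction on the level gives

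$$\Omega_P(h^P)\le\Gamma^{\operatorname{lev}(P)-2}\,\mathcal T_P(h)\le\Gamma^{L-1}\mathcal T_P(h).$$

Finally, each term of $\mathcal T(h)$ occurs in at most $L$ of the sums $\mathcal T_P(h)$. $\square$

Fix the parameters

$$\kappa=\big(16\,\alpha L\Gamma^L\sqrt{dJ}\big)^{-1},\qquad \eta=\kappa/4,\qquad \theta=\eta/(5H).$$

For each marked $Q\ne N$ we store the vector $g_Q$ with $\langle g_Q,\xi\rangle=\langle g,E_Q\xi\rangle$. For a move $\zeta$ at $P$ we then have $\langle g,\hat\zeta\rangle=\sum_Q\langle g_Q,\zeta_Q\rangle$, the sum being over the marked children.

Let $\Omega_P^{(2)}$ be the square root of the sum of the squares of the terms of $\Omega_P$. Then $\Omega_P^{(2)}\le\Omega_P\le\sqrt J\,\Omega_P^{(2)}$. Call $P$ *active* if the maximum of $\langle g,\hat\zeta\rangle/\Omega_P^{(2)}(\zeta)$ over nonzero moves is at least $\kappa\sqrt J$. One linear system decides this. If $P$ is active, scaling the maximizer gives a move with

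$$\Omega_P(\zeta)=\theta,\qquad \langle g,\hat\zeta\rangle\le-\kappa\theta. \tag{3.7}$$

If $P$ is not active, every move at $P$ satisfies

$$|\langle g,\hat\zeta\rangle|\le\kappa\sqrt J\,\Omega_P(\zeta). \tag{3.8}$$

The *data* of $P$ are $A_P$, $\|\cdot\|_P$, $g_P$ and the outcome of this test. They are computed from the data of the marked children in $(Jd)^{O(1)}$ operations.

A move may change many blocks, so we record it lazily. Each marked $P\ne N$ holds a pending vector $\tau_P$. The current point is defined implicitly by

$$z_i=\bar z_i+\sum_{P\ni i}(E_P\tau_P)_i, \tag{3.9}$$

the sum being over marked nodes other than the root.

Give an edge the class $b$ if $4^b\le w_{ij}/\min w<4^{b+1}$. The edges of $\partial S$ of class $b$, if there are any, form the *bucket* $(S,b)$, which holds a pending vector $\sigma_{S,b}\in\mathbb R^{d'}$. Each edge lies in at most $2H$ buckets.

Call $\tau_P$ *heavy* if $\|\tau_P\|_P\ge\theta$. Call a bucket *heavy* if $c_{ij}\|\sigma_{S,b}\|\ge\theta$ for its edge of largest capacity. We use four procedures.

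- **Distribute$(P,\zeta)$.** For each $S\ne P$ in the patch, add $\delta_S\zeta$ to every $\sigma_{S,b}$. For each marked child $Q$, add $\zeta_Q$ to $\tau_Q$.
- **Push$(P)$.** Call Distribute$(P,A_P\tau_P)$ and set $\tau_P=0$.
- **Refresh$(i)$.** Push the marked proper ancestors of $\{i\}$ other than the root, from the top down. Add $\tau_{\{i\}}$ to $\bar z_i$ and set $\tau_{\{i\}}=0$. Recompute the data of $\{i\}$ and of its marked ancestors, from the bottom up.
- **Flush$(S,b)$.** Add $\epsilon_{S,ij}\sigma_{S,b}$ to $\bar y_{ij}$ for each edge in the bucket, and set $\sigma_{S,b}=0$. Then refresh both ends of each of these edges.

**Algorithm 3.5** (centering). The input is an interior point $z$.

0. Set $\bar z_i=z_i$ and $\bar y_{ij}=\Pi(z_i-z_j)$. Set all pending vectors to zero and compute all data.
1. While some item is heavy, treat it: push an inner node, refresh a leaf, or flush a bucket.
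2. If some $P$ is active, take a move $\zeta$ satisfying (3.7), call Distribute$(P,\zeta)$, and return to Step 1. Otherwise push all inner marked nodes other than the root, from the top down, and output $z$.

**Lemma 3.6.** *Step 1 does not change $z$, and a move changes $z$ by the leaf values of $\hat\zeta$. At each entry to Step 2, and along the whole segment of the move made there,*

$$\|z_i-\bar z_i\|_i\le\eta,\qquad c_{ij}\|\Pi(z_i-z_j)-\bar y_{ij}\|\le\eta. \tag{3.10}$$

*At these points $z$ is interior, and $|\langle\nabla\Phi(z)-g,h\rangle|\le2\eta\,\mathcal G(h)$ for all $h$.*

*Proof.* A push leaves (3.9) unchanged, by the recursive definition of $E_P$. A refresh of $i$ sets $\bar z_i=z_i$. It alters $E_P$ only for nodes $P\ni i$, and at that moment all their pending vectors are zero. A move adds $E_Q\zeta_Q$ to (3.9) for each marked child $Q$. This proves the first sentence.

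Next we claim that, for an edge $ij$ of class $b$,

$$\Pi(z_i-z_j)=\bar y_{ij}+\sum_{S:\,ij\in\partial S}\epsilon_{S,ij}\Big(\sigma_{S,b}+\sum_{P\supsetneq S}\delta_S(E_P\tau_P)\Big). \tag{3.11}$$

This holds after Step 0. A move adds the two sides of (3.3), with $h=\hat\zeta$, to the two sides of (3.11). A push transfers the jumps inside the patch to the buckets, and the deeper jumps to the marked children. A flush transfers a bucket term to $\bar y_{ij}$. The remaining part of a refresh changes no term. So (3.11) always holds.

At entry to Step 2 nothing is heavy. By (3.5) and (3.9), $\|z_i-\bar z_i\|_i\le H\theta$.

Now multiply (3.11) by $c_{ij}$. There are at most $2H$ bucket terms, each of norm at most $\theta$. At most $2H$ nodes $P\neq N$ contain $i$ or $j$. Each contributes at most $\theta$, by (3.5) and $c_{ij}\le c(S)$. The total is at most $4H\theta$.

By (3.6), the move adds at most $\theta$ to either quantity. This proves (3.10). The last assertion follows from (3.10) and (2.5), since $\eta\le1/2$. $\square$

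From now on, $\Xi$ denotes a factor of the form

$$\Xi=\exp\!\big(O(\sqrt{\log n\,\log2d}\,)\big)\,\big(d\log(2nU)\big)^{O(1)},$$

with absolute implied constants.

**Lemma 3.7.** *If the input satisfies $\Phi(z)\le\min\Phi+\Delta$, then Algorithm 3.5 stops after at most $(m+\Delta)\,\Xi$ operations. Its output satisfies $\Phi(z)\le\min\Phi+m$.*

*Proof.* *Number of moves.* By Lemma 3.6, (3.6) and (3.7), the derivative of $\Phi$ along a move is at most $-\kappa\theta+2\eta\theta=-\kappa\theta/2$ on the whole segment. So there are at most $2\Delta/(\kappa\theta)$ moves.

*Work in Step 1.* Let $c(S,b)$ be the total capacity of a bucket, and put

$$\Psi=\sum_P\operatorname{lev}(P)\|\tau_P\|_P+\sum_{S,b}c(S,b)\|\sigma_{S,b}\| .$$

Initially $\Psi=0$. Distribute$(P,\zeta)$ raises $\Psi$ by at most $(\operatorname{lev}(P)-1)\Omega_P(\zeta)$. Thus a move raises $\Psi$ by at most $L\theta$. By (3.4), a push lowers it by at least $\|\tau_P\|_P$.

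During the pushes in Refresh$(i)$, the same estimate shows that the sum of the terms other than that of $\{i\}$ does not increase. The term of $\{i\}$ is then set to zero, and norms change only at nodes whose pending vector is zero. So a refresh lowers $\Psi$ by at least the initial value of $\|\tau_{\{i\}}\|_i$.

Capacities in a bucket differ by a factor of at most 2. Flushing a heavy bucket therefore lowers $\Psi$ by at least $\theta/2$ per edge.

Hence the number of heavy nodes treated, plus the number of edges flushed, is at most $4L\Delta/(\kappa\theta)$. Each of these costs one push or at most two refreshes. A refresh consists of at most $L$ pushes, at most $L$ recomputations at inner nodes, and one evaluation of derivatives. For this we keep the edge contribution to each $g_i$ as a running sum. Heavy items and active nodes are kept in lists, which are updated when an item changes.

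Step 0 and the final pushes are linear in $m$, up to the same factors. The total cost is

$$(m+\Delta)\,\kappa^{-2}\big(JLd\log(2U)\big)^{O(1)}.$$

Since $\Gamma\le2d$, the choice of $B$ gives $\Gamma^L\le2d\exp\sqrt{\log n\log2d}$. This proves the bound.

*Quality of the output.* At termination no node is active. Given $h$, extend it by Lemma 3.3, decompose it by Lemma 3.4, and apply (3.8). This gives

$$|\langle g,h\rangle|\le\kappa\sqrt J\cdot2L\Gamma^L\cdot\alpha\sqrt d\,\mathcal G(h)=\tfrac18\mathcal G(h).$$

By Lemma 3.6, $|\langle\nabla\Phi(z),h\rangle|\le\frac14\mathcal G(h)$.

Take $h=z(t)-z$. Put $s_{ij}=c_{ij}\|\Pi(h_i-h_j)\|$, and let $s_i$ be the local norm of $h_i$ at $z_i$. By (2.5), $\|h_i\|_i\le2s_i$. Then (2.6) yields

$$\min\Phi-\Phi(z)\ge\sum_{ij}\Big(\frac{s_{ij}^2}2-\frac{s_{ij}}2\Big)+\sum_i\Big(\frac{s_i}2-\log(1+s_i)\Big)\ge-\frac m8-\frac n5 .$$

Since $n\le2m$, the right side is at least $-m$. $\square$

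**Theorem 3.8.** *Assume (A1)–(A3). Let $t_0>0$ and an interior point $z^0$ be given, with $\Phi_{t_0}(z^0)\le\min\Phi_{t_0}+\Delta_0$. For any $\varepsilon>0$, a randomized algorithm finds with high probability an interior point with $F(z)\le F^*+\varepsilon$, using at most*

$$\Xi\cdot\Big(\Delta_0+(m+\nu)\log\Big(2+\frac{m+\nu}{t_0\varepsilon}\Big)\Big)$$

*operations.*

*Proof.* Run Algorithm 3.5 for $t=t_0,2t_0,4t_0,\dots$, starting each run from the previous output. Write $v(t)=\min\Phi_t$. Evaluating $\Phi_t$ at $z(t/2)$ and using (2.7) gives

$$v(t)\le v(t/2)+tF^*/2+\nu .$$

Also $v(2t)\ge v(t)+tF^*$. The output $z$ for parameter $t$ satisfies $\Phi_t(z)\le v(t)+m$. Therefore

$$\tfrac t2F(z)=\Phi_t(z)-\Phi_{t/2}(z)\le v(t)+m-v(t/2)\le\tfrac t2F^*+\nu+m .$$

So $F(z)-F^*\le2(m+\nu)/t$, and

$$\Phi_{2t}(z)-v(2t)\le m+t\big(F(z)-F^*\big)\le3m+2\nu .$$

By Lemma 3.7, each run after the first costs at most $(m+\nu)\Xi$ operations. Stop when $t\ge2(m+\nu)/\varepsilon$. $\square$

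To treat the penalized equation we need (A2) for the power penalty. The following is an instance of a result of Faybusovich and Tsuchiya [10] on matrix monotone functions. We include a proof.

**Lemma 3.9.** *Let $1<p\le2$ and $c\geq0$, and let $f_0$ be a convex quadratic function on $W\times W$. Then*

$$f_0(u,v)+c\operatorname{tr}v^p-\log\det u-\log\det v$$

*is self-concordant on the interior of $K_W\times K_W$.*

*Proof.* The case $p=2$ is immediate, so let $p<2$. For $s>0$ and a constant $c_p>0$,

$$s^p=c_p\int_0^\infty\Big(s-\lambda+\frac{\lambda^2}{s+\lambda}\Big)\lambda^{p-2}\,d\lambda .$$

Fix a direction $(h',h)$, and let $\beta$ be its local norm for the barrier. Then $-\beta v\le h\le\beta v$. Put $b=v+\lambda e$ and $a=P(b^{-1/2})h$, so that $-\beta e\le a\le\beta e$. We have

$$\operatorname{tr}(b+sh)^{-1}=\langle b^{-1},(e+sa)^{-1}\rangle .$$

The second and third derivatives at $s=0$ are $2\langle b^{-1},a^2\rangle$ and $-6\langle b^{-1},a^3\rangle$. So the third is at most $3\beta$ times the second in absolute value. Integration over $\lambda$ gives the same inequality for $\operatorname{tr}v^p$.

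Let $\gamma^2\ge\beta^2$ be the second derivative of the whole function in this direction. Its third derivative is at most

$$3\beta(\gamma^2-\beta^2)+2\beta^3=3\beta\gamma^2-\beta^3\le2\gamma^3$$

in absolute value. $\square$

**Theorem 3.10.** *Let $\mathcal M$ have Laplacian coupling. Let $\Theta\ge2$ be given, with*

$$\Theta^{-1}\|x\|^2\le\langle x,\mathcal M(x)\rangle\le\Theta\|x\|^2\ \ \text{for all }x,\qquad\|q\|\le\Theta,\qquad\Theta^{-1}\le w_{ij}\le\Theta .$$

*Let $0<\varepsilon<1$. A randomized algorithm performs each of the following tasks with high probability, using at most*

$$m\cdot\exp\!\big(O(\sqrt{\log n\,\log2d}\,)\big)\cdot\big(d\log(n\Theta)\big)^{O(1)}\cdot\log(2/\varepsilon) \tag{3.12}$$

*operations.*

*(i) It finds $x\in K$ within distance $\varepsilon$ of the unique solution of the SCLCP (2.1). Only arithmetic, comparisons and square roots are used.*

*(ii) For any $k\ge1$ and $1\le\mu\le\Theta$, it finds $x$ within distance $\varepsilon$ of the unique solution of (2.2). Here evaluating the gradient and Hessian of $\operatorname{tr}v^{1+1/k}$ on $W$ counts as one operation, and the bound does not depend on $k$.*

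*Proof.* Put $\mathcal Q(x)=\frac12\langle x,\mathcal M(x)\rangle+\langle q,x\rangle$ and $\rho=nr$.

In case (i), (2.1) is the optimality condition for minimizing $\mathcal Q$ over $K$. This is (2.4) with $\Pi=I$, $C_i=K_W$, quadratic $f_i$ and $\nu=\rho$.

In case (ii), put $p=1+1/k$. Equation (2.2) is the optimality condition for the strongly convex function

$$\mathcal Q_\mu(x)=\mathcal Q(x)+\frac\mu p\operatorname{tr}(x^-)^p .$$

We minimize instead

$$F(u,v)=\mathcal Q(u-v)+\frac\mu p\operatorname{tr}v^p\qquad\text{over }u,v\in K.$$

This is (2.4) with blocks of dimension $2d$, $\Pi(u_i,v_i)=u_i-v_i$ and $\nu=2\rho$. Lemma 3.9 gives (A2). With $x=u-v$, convexity gives

$$\operatorname{tr}v^p-\operatorname{tr}(x^-)^p\ge p\langle(x^-)^{p-1},v-x^-\rangle=p\langle(x^-)^{p-1},u\rangle\ge0 .$$

Thus $F(u,v)\ge\mathcal Q_\mu(u-v)$, with equality at $(x^+,x^-)$. In both cases, strong convexity shows that an error of $\varepsilon^2/(2\Theta)$ in $F$ gives an error of at most $\varepsilon$ in $x$.

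It remains to verify (A3) and find a starting point. We have $\mathcal Q(x)\ge\|x\|-2\Theta^3$, $\operatorname{tr}x\le\sqrt\rho\,\|x\|$ and $s^p/p\ge s-1$. In case (ii) we also have $\operatorname{tr}u+\operatorname{tr}v=\operatorname{tr}x+2\operatorname{tr}v$. So in both cases

$$F(z)\ge\frac{\operatorname{tr}z}{2\sqrt\rho}-\rho-2\Theta^3 .$$

This implies (A3).

Let $z^0$ be the identity element and $t_0=\Theta^{-3}$. The barrier vanishes at $z^0$, and $F(z^0)\le2\Theta\rho$. Apply the inequality $\beta s-\log s\ge\log\beta$ to each eigenvalue of $z$, with $\beta=t_0/(2\sqrt\rho)$. This gives $\min\Phi_{t_0}\ge\nu\log\beta-\rho-2$. Hence $\Delta_0=O(\nu\log(\nu\Theta))$.

Since $\nu\le4md$ and $U\le\Theta^2$, Theorem 3.8 gives (3.12). $\square$

The transformation itself need not have the form (2.3), provided it is comparable to one that does.

**Corollary 3.11.** *Let $\mathcal M_0$ and $q$ satisfy the hypotheses of Theorem 3.10, and put $\|h\|_0^2=\langle h,\mathcal M_0(h)\rangle$. Let $\mathcal M$ be any linear transformation such that, for a given $1\le\chi\le\Theta$ and all $h,h'$,*

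$$\langle h,\mathcal M(h)\rangle\ge\|h\|_0^2,\qquad|\langle h',\mathcal M(h)\rangle|\le\chi\|h\|_0\|h'\|_0 .$$

*Then, with high probability, (2.1) can be solved to distance $\varepsilon$ in $O(\chi^2\log(\Theta/\varepsilon))$ iterations. Each costs one application of $\mathcal M$ and a number of operations of the form (3.12).*

*Proof.* Let $\mathcal R(x)$ be the projection of $x-\chi^{-2}\mathcal M_0^{-1}(\mathcal M(x)+q)$ onto $K$ in the norm $\|\cdot\|_0$. The hypotheses give

$$\|h-\chi^{-2}\mathcal M_0^{-1}\mathcal M(h)\|_0^2\le(1-\chi^{-2})\|h\|_0^2 .$$

So $\mathcal R$ is a contraction with factor at most $1-1/(2\chi^2)$. Its fixed point is the solution $x^*$ of (2.1), and $\|x^*\|_0\le\Theta^{3/2}$.

The point $\mathcal R(x)$ solves the SCLCP for $\mathcal M_0$ and the vector $\chi^{-2}(\mathcal M(x)+q)-\mathcal M_0(x)$. Start at $0$, and compute each iterate by Theorem 3.10 (i) with error at most $\varepsilon'=\varepsilon/(4\chi^2\sqrt\Theta)$ in $\|\cdot\|_0$. The same tree serves every iteration.

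After $j$ iterations the error in $\|\cdot\|_0$ is at most $(1-1/(2\chi^2))^j\Theta^{3/2}+2\chi^2\varepsilon'$. In particular all the data remain bounded by $\Theta^{O(1)}$. The claim follows from $\|\cdot\|\le\sqrt\Theta\,\|\cdot\|_0$. $\square$

**Remark 3.12.** For $d=1$, level sets decompose any $h$ into translations of vertex sets without increasing the total cost $\mathcal G$. No such decomposition exists for $d\ge2$, even with a bounded loss.

Take two vertices joined by an edge of capacity 1, with $\Pi=I$. Let their local norms be negligible along two lines that meet at a small angle $\omega$, and very large across these lines. Moving each vertex one unit along its own line costs about $\omega$. Every unit translation of one vertex, or of both, costs at least 1. Barrier Hessians near the boundary of a cone are eccentric in just this way, and the maps $A_P$ are designed to follow them.

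**Remark 3.13.** Let $A$ be a symmetric positive definite M-matrix, and let $s>0$ satisfy $As\ge0$. The substitution $x_i=s_i\xi_i$ preserves $K$. It turns the SCLCP for $A\otimes I$ into one for $(\operatorname{diag}(s)\,A\operatorname{diag}(s))\otimes I$, which has the form (2.3). So Theorem 3.10 (i) applies to the rescaled data on each connected component. Such a scaling can be computed in nearly linear time for polynomially conditioned $A$; see [1].

## 4 Conclusion

We have shown that strongly monotone SCLCPs with Laplacian coupling and small blocks can be solved to high accuracy in an almost-linear number of real operations. The same holds for their power penalty equations with $k\ge1$, given the derivatives of the penalty on a block. Neither the loss of Lipschitz continuity for $k>1$ nor a large penalty parameter is an obstacle: the bound is independent of $k$ and polylogarithmic in $\mu$. Theorem 3.8 uses only self-concordance in the sense of [17], so it also applies to other convex constraints on the blocks.

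The proof needs each edge to treat all coupled coordinates alike, at least up to the factor $\chi$ of Corollary 3.11. Some such restriction is to be expected, because general block couplings already contain arbitrary linear systems [12]. We do not know whether the Z-property alone suffices for small blocks, or whether the factor $\exp(O(\sqrt{\log n\log2d}))$ can be made polylogarithmic. We have not analysed the method in finite precision.
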